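# Bayesian Foundations for Strategic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Camara (2021) replaces the common prior with a common dataset. The agent may do anything that keeps her expected regret below a Rademacher bound, and the policymaker guards against the worst such behavior. I ask whether that worst case could come from a Bayesian. With $n$ observations, the bound lets the agent misjudge a payoff by order $n^{-1/4}$ with probability of order $n^{-1/4}$. I show that a Bayesian who meets the bound in every decision problem and under every distribution cannot do this, unless some state has probability $O(n^{-1/2})$. Her errors have exponential tails, with no smoothness assumption on her prior.

The rates are sharp. In a model of performance pay with $k$ equally likely states, guarding against all such Bayesians costs order $(\sqrt{\log n}+(k\log n)^{1/4})/\sqrt n$ as long as $k\le c\sqrt n$. Within a constant factor in $k$, the cost then jumps from about $n^{-3/8}$ to $n^{-1/4}$, which is the cost of guarding against arbitrary behavior.

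## 1 Introduction

An agent who learns from data will sometimes get things wrong, and a policymaker cares about how those mistakes are distributed. Small, frequent mistakes can be neutralized by slightly stronger incentives. Large, occasional mistakes cannot, even if they cost the agent no more on average.

Camara (2021) designs policies for an agent whose beliefs are unknown but are disciplined by a public sample. He expresses this discipline as a bound on expected regret. His method, *strategic regularization*, evaluates a policy against the worst mixed response within that bound. The worst response typically spends the whole allowance on occasional large mistakes.

The motivation is about beliefs, but the assumption is about performance. This leaves a question open. If the agent does have a prior, what does the regret bound force her to believe? In particular, can any prior produce the mistakes that strategic regularization guards against? I show that the answer turns on whether some state is as rare as $n^{-1/2}$.

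**Model.** There are $k$ states and a public sample of size $n$. The policymaker commits to a policy, and the agent best responds to her belief about the state. As in Camara's strategically-regularized benchmark, the policymaker knows the true distribution.

**Behavioral Assumptions.** I call the agent *compliant* if her beliefs meet the distribution-free version of Camara's bound in every decision problem and under every distribution. Compliance alone does not exclude occasional large mistakes. I study compliant agents who also follow Bayes' rule. Their priors may be discrete, singular, or tuned to the sample size.

**Bayesian Beliefs.** Suppose that every state has probability at least $1/\kappa$, where $\kappa\le c\sqrt n$. My first theorem turns a guarantee that holds on average into one that holds sample by sample: whenever no state is rare in the data, the posterior concentrates near the empirical distribution. My second theorem is sharper for any given payoff. Except with probability $O(e^{-L})$, the agent misjudges it by

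$$O\left(\frac{\sqrt L+(\kappa L)^{1/4}}{\sqrt n}\right).$$

My third theorem shows that neither the fourth root nor the restriction on $\kappa$ can be improved.

**Illustrative Example.** These results determine the cost of robustness in a model of performance pay with $k$ equally likely states.

| Agent | Order of the employer's loss |
|---|---|
| Any compliant agent | $n^{-1/4}$ |
| Compliant Bayesian, $k\le c\sqrt n$ | $\big(\sqrt{\log n}+(k\log n)^{1/4}\big)/\sqrt n$ |
| Compliant Bayesian, $k\ge 10\sqrt n$ | $n^{-1/4}$ |

In this model, the rate of strategic regularization has a Bayesian foundation when the data are fine-grained, and is too pessimistic by a power of $n$ when they are coarse.

**Related Literature.** The square-root cost of a regret-bounded agent is known to be tight for unrestricted behavior (Lin and Chen 2024). Sample-by-sample bounds on multinomial posteriors are known under assumptions on the prior (Diaconis and Freedman 1990). The closest precedent for deriving such a bound from performance is Brown (1971). Section 6 gives details.

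**Organization.** Sections 2 and 3 set up the model and define compliance. Section 4 presents the three theorems, and section 5 applies them. Section 6 reviews earlier work and section 7 closes with an open question. Appendix A contains the remaining proofs.

## 2 Model

The state space is $\mathcal S=\{1,\dots,k\}$, with $k\ge2$. A policymaker commits to a policy $p$, and an agent picks a response $r$ from a finite set $\mathcal R$. A state $s\sim\pi$ is then drawn, and the two receive $u^P(p,r,s)$ and $u^A(p,r,s)$.

Before responding, the agent sees i.i.d. draws $S_1,\dots,S_n\sim\pi$. Let $N$ be the vector of counts and let $\hat\pi=N/n$. The policy does not depend on the sample, so Camara's privacy parameters are zero. From the agent's side, a policy is just a *decision problem* $u(r,s)=u^A(p,r,s)$.

A *belief rule* maps the sample, possibly at random, to a belief $b\in\Delta(\mathcal S)$. The agent chooses a response $R$ that maximizes expected utility under $b$. Write $\pi(f)=\sum_j\pi_jf_j$ and $u_r=u(r,\cdot)$. Her regret is

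$$\max_r\pi(u_r)-\mathrm E_\pi[\pi(u_R)].$$

**Definition 1.** *A belief rule is* Bayesian *if there is a prior $G$ on $\Delta(\mathcal S)$, with positive mass on the interior, such that*

$$b(N)=\frac{\int\theta\,\prod_j\theta_j^{N_j}\,dG(\theta)}{\int\prod_j\theta_j^{N_j}\,dG(\theta)}.$$

Mass on the interior ensures that Bayes' rule applies after every sample.

Throughout, $c$ and $C$ are positive universal constants, small and large respectively, that may change from line to line. Constants in $O(\cdot)$ and $\asymp$ are also universal. I write TV for total variation distance and KL for relative entropy.

## 3 Behavioral Assumptions

The distribution-free Rademacher complexity of a decision problem is

$$\overline{\mathcal{RC}}_n(u)=\max_\pi\mathrm E_\pi\left[\max_r\frac1n\sum_{i=1}^n\sigma_i\,u(r,S_i)\right],$$

where the $\sigma_i$ are independent uniform signs.

**Definition 2.** *A belief rule is* compliant *if, for every decision problem $u$ and distribution $\pi$, its regret is at most $4\overline{\mathcal{RC}}_n(u)$, however ties are broken.*

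This strengthens Camara's assumption in that one belief rule must pass the test in all problems and under all distributions. That suits an agent who has no advance knowledge of $\pi$ and whose beliefs do not depend on what she is offered. It weakens his assumption by using the distribution-free complexity, as he does in his estimator and examples.[^1]

[^1]: No Bayesian meets the distribution-dependent bound in all problems once $n>4$. Let $\pi$ be the point mass on state 1. The agent still gives state 2 positive probability, so she buys a unit bet on it at a small enough price $t$. Her regret is $t$, while four times the Rademacher complexity at $\pi$ is at most $2t/\sqrt n$.

The next proposition gives a necessary condition and a sufficient one. The upper bounds below use only the first.

**Proposition 1.**

*(a) If $b$ is compliant, then for all $\pi$, $f\in[0,1]^k$ and $t>0$,*

$$\Pr\nolimits_\pi\big[|b(f)-\pi(f)|>t\big]\le\frac{4}{t\sqrt n}.\tag{1}$$

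*(b) If $\mathrm E_\pi[\mathrm{TV}(b,\hat\pi)]\le 1/(3\sqrt n)$ for all $\pi$, then $b$ is compliant.*

The heavy tail in (1) is attainable.

**Example 1.** The agent usually believes $\hat\pi$. With probability $n^{-1/4}/3$, independently of the sample, she instead believes $(1-n^{-1/4})\hat\pi+n^{-1/4}e_j$, where $e_j$ is the point mass on a fixed state $j$. By proposition 1(b), she is compliant. □

A Bayesian has no private coin with which to decide when to be wrong. The question is whether she can find one in the data.

## 4 Bayesian Beliefs

Call a distribution $q$ *$\kappa$-interior* if $q_j\ge1/\kappa$ for all $j$. This forces $k\le\kappa$. In sections 4.1 and 4.2, and in the proofs of their lemmas, $b$ is a compliant Bayesian rule and $\kappa\le c\sqrt n$.

### 4.1 Beliefs on Every Sample

Compliance appears to leave the agent free on unlikely samples. Bayes' rule removes that freedom.

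**Theorem 1.** *After every sample for which $\hat\pi$ is $\kappa$-interior, the posterior satisfies*

$$\mathrm E\left[\sum_j\frac{(\theta_j-\hat\pi_j)^2}{\hat\pi_j}\;\middle|\;N\right]\le\frac{C\kappa}{n}.$$

The proof takes three lemmas and some notation. Set

$$\rho=\sqrt{\kappa/n},\qquad \epsilon=\rho\sqrt\kappa=\kappa/\sqrt n,\qquad m=n+1.$$

Since $\epsilon\le c$, I may take $\epsilon$ small and $n$ large, and $\rho^2\le n^{-1/2}$. Products, ratios and logarithms of vectors are coordinatewise. Define

$$\|x\|_q^2=\sum_jq_jx_j^2,\qquad \mathrm{sd}_q(x)=\|x-q(x)\|_q,\qquad\|h\|_q^*=\|h/q\|_q.$$

Then $\mathrm{sd}_q(x)$ is the maximum of $\langle h,x\rangle$ over vectors $h$ that sum to zero and have $\|h\|_q^*\le1$.

If $q$ is $\kappa$-interior, then $\|x\|_\infty\le\sqrt\kappa\|x\|_q$. Consequently,

$$\|q'-q\|_q^*\le\frac1{2\sqrt\kappa}\quad\Longrightarrow\quad \frac q2\le q'\le\frac{3q}2\ \text{ and }\ \|\log(q'/q)\|_q\le2\|q'-q\|^*_q.\tag{2}$$

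This covers every $q'$ at distance $O(\rho)$ from $q$. Such a $q'$ is $2\kappa$-interior, and its norms agree with those of $q$ up to a constant factor. I use these facts freely, shrinking $c$ when needed.

The central object is the convex function

$$\Lambda(z)=\log\int\prod_j\theta_j^{z_j}\,dG(\theta).$$

For $z$ with positive coordinates, let $\mathrm E_z$ denote the posterior expectation after the possibly fractional counts $z$. Then

$$\nabla\Lambda(z)=\mathrm E_z[\log\theta],\qquad \log b_j(N)=\Lambda(N+e_j)-\Lambda(N).$$

So compliance controls the finite differences of $\Lambda$ at most samples. The first lemma passes from differences to the gradient.

**Lemma 1.** *For every $\kappa$-interior $q$, there is a positive vector $M$ with sum $m$ such that*

$$\|M/m-q\|_q^*\le C\rho\qquad\text{and}\qquad\mathrm{sd}_q\big(\nabla\Lambda(M)-\log q\big)\le C\rho.$$

Thus there is a well-behaved sample near every point. The gradient of a convex function is monotone, so it cannot misbehave between those samples.

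**Lemma 2.** *For every $\kappa$-interior $q$, $\ \mathrm{sd}_q\big(\nabla\Lambda(mq)-\log q\big)\le C\rho$.*

Increments of $\Lambda$ are log moment generating functions of the posterior. A bound on the gradient therefore gives concentration.

**Lemma 3.** *Suppose $\hat\pi=N/n$ is $\kappa$-interior. Let $\xi=\log(\theta/\hat\pi)$ and $U=\mathrm{sd}_{\hat\pi}(\xi)/\rho$. Then $\|\xi\|_\infty\le2\epsilon U$ and $\mathrm E_N[e^{U/2}]\le C$.*

*Proof of theorem 1.* Let $K=-\hat\pi(\xi)=\mathrm{KL}(\hat\pi\|\theta)$ and $\bar\xi=\xi+K$. Since $\hat\pi(e^\xi)=1$ and $\|\bar\xi\|_\infty\le\epsilon U$,

$$K=\log\hat\pi(e^{\bar\xi})\le\hat\pi(e^{\bar\xi}-1-\bar\xi)\le\rho^2U^2e^{\epsilon U}.$$

Moreover, $\|\xi\|_{\hat\pi}\le\rho U+K$ and $\|\theta/\hat\pi-1\|_{\hat\pi}\le\|\xi\|_{\hat\pi}e^{2\epsilon U}$. Square the last inequality and apply lemma 3. □

Define $g(N)=\mathrm E_N[\xi]=\nabla\Lambda(N)-\log\hat\pi$. The same estimates give

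$$\|g\|_{\hat\pi}\le C\rho,\qquad\|b/\hat\pi-1\|_{\hat\pi}\le C\rho,\qquad\sum_j|b_j-\hat\pi_j-\hat\pi_jg_j|=\mathrm E_N[K]\le C\rho^2.\tag{3}$$

The equality holds because $b_j-\hat\pi_j-\hat\pi_jg_j=\hat\pi_j\mathrm E_N[e^{\xi_j}-1-\xi_j]\ge0$.

### 4.2 Tail Bounds

Theorem 1 bounds $|b(f)-\hat\pi(f)|$ by $C\sqrt{\kappa/n}$. This suggests that errors grow continuously to $n^{-1/4}$ as $\kappa$ approaches $\sqrt n$. In fact, they stay much smaller.

**Theorem 2.** *Let $\pi$ be $\kappa$-interior, $f\in[0,1]^k$, and $1\le L\le n^{1/4}$. Then*

$$\Pr\nolimits_\pi\left[|b(f)-\pi(f)|>C\,\frac{\sqrt L+(\kappa L)^{1/4}}{\sqrt n}\right]\le Ce^{-L}.$$

The proof tracks the log ratio of the agent's marginal likelihood to the maximum likelihood,

$$\psi(z)=\Lambda(z)-\sum_jz_j\log\frac{z_j}{\sum_lz_l}.$$

If the agent overestimates $f$, then tilting the sample toward $f$ makes it much less surprising to her, and $\psi$ rises sharply. But $\psi$ is concentrated, and compliance limits how fast its mean can move.

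Set

$$\tau=\frac{(\kappa L)^{1/4}}{\sqrt n},\qquad h=\pi\cdot(f-\pi(f)),\qquad \pi^v=\pi+vh\quad(0\le v\le1).$$

Each $\pi^v$ is a distribution, $\|h\|^*_\pi\le1$, and $n^{-1/2}\le\tau\le1/(4\sqrt\kappa)$. Call a sample *regular* if $\|\hat\pi-\pi\|_\pi^*\le1/(2\sqrt\kappa)$. By (2), the bounds (3) hold on regular samples.

If $N$ is regular, $N'$ is any sample of size $n$, and $\delta=(N'-N)/n$, then convexity of $\Lambda$ gives

$$\psi(N')-\psi(N)\ge n\langle\delta,g(N)\rangle-n\,\mathrm{KL}(N'/n\,\|\,\hat\pi)\ge n\langle\delta,g(N)\rangle-n\big(\|\delta\|^*_{\hat\pi}\big)^2.\tag{4}$$

**Lemma 4.** *There is a function $\mu$ on $[0,\tau]$ with $|\mu'|\le C\sqrt n\log\kappa$ and the following property. For each $v\in[0,\tau]$, a sample $N$ from $\pi^v$ is regular and satisfies $|\psi(N)-\mu(v)|\le C\sqrt{\kappa L}$, except with probability $Ce^{-L}$.*

*Proof of theorem 2.* Draw $N$ from $\pi$. Independently replace each observation, with probability $\tau$, by a fresh draw from $\pi^1$. The result $N'$ is a sample from $\pi^\tau$. Note that $n\tau^2=\sqrt{\kappa L}$ and $\log\kappa\le4\tau\sqrt n$. By lemma 4, except with probability $Ce^{-L}$,

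$$\psi(N')-\psi(N)\le C\sqrt{\kappa L}+C\tau\sqrt n\log\kappa\le Cn\tau^2.\tag{5}$$

Now condition on a regular $N$. The mean of $\delta$ is $\tau(h+\pi-\hat\pi)$, and

$$h+\pi-\hat\pi=\hat\pi\cdot(f-\pi(f))+(\pi-\hat\pi)\cdot(1+f-\pi(f)).$$

By (3) and Cauchy–Schwarz,

$$\mathrm E\langle\delta,g\rangle=\tau\big(b(f)-\hat\pi(f)\big)+\tau\,O\big(\rho^2+\rho/\sqrt\kappa\big)=\tau\big(b(f)-\hat\pi(f)\big)+O(\tau^2).$$

The replacements are independent and $\pi^1\le4\hat\pi$. Since $k/n\le\rho^2\le n^{-1/2}\le\tau$,

$$\mathrm{Var}\langle\delta,g\rangle\le C\tau\rho^2/n\le C\tau^4,\qquad \mathrm E\big(\|\delta\|^*_{\hat\pi}\big)^2\le C\tau^2+C\tau k/n\le C\tau^2.$$

Apply Chebyshev's and Markov's inequalities to (4). With conditional probability at least $1/2$,

$$\psi(N')-\psi(N)\ge n\tau\big(b(f)-\hat\pi(f)\big)-Cn\tau^2.$$

So if $N$ is regular and $b(f)-\hat\pi(f)$ exceeds a large multiple of $\tau$, then (5) fails with conditional probability at least $1/2$. It follows that $\Pr[b(f)-\hat\pi(f)>C\tau]\le Ce^{-L}$. Repeat the argument for $1-f$, and bound $|\hat\pi(f)-\pi(f)|$ by Hoeffding's inequality. □

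Camara (2021, footnote 6) explains why his policymaker must consider mixed responses, which may put a little weight on very poor choices. Against compliant Bayesians, nearly optimal pure responses suffice.

**Corollary 1.** *Let $\pi$ be $\kappa$-interior, let utilities lie in $[0,1]$, and suppose $L=\log(n|\mathcal R|)\le n^{1/4}$. Let $\mathcal R(p)$ be the set of responses whose expected utility for the agent, under $\pi$, is within $C(\sqrt L+(\kappa L)^{1/4})/\sqrt n$ of her optimum. Then policy $p$ gives the policymaker at least*

$$\min_{r\in\mathcal R(p)}\mathrm E_\pi[u^P(p,r,s)]-C/n.$$

*Proof.* Apply theorem 2 to each $u^A(p,r,\cdot)$ and take a union bound. □

### 4.3 Sharpness

The dependence on $\kappa$ may look like an artifact, since the empirical mean of $f$ is accurate regardless of the number of states. The next theorem shows that it is real.

**Theorem 3.** *Let $n\ge C$, and let $A\subseteq\mathcal S$ have $\pi(A)=1/2$.*

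*(a) Suppose $\pi$ is uniform, $k$ is a multiple of 4, and $k\le c\sqrt n$. Some compliant Bayesian rule has*

$$\Pr\nolimits_\pi\left[b(A)\le\frac12-c\,\frac{\sqrt{\log n}+(k\log n)^{1/4}}{\sqrt n}\right]\ge n^{-1/3}.$$

*(b) Suppose some event $F$ has $1/(20\sqrt n)\le\pi(F)\le1/(10\sqrt n)$. Some compliant Bayesian rule has*

$$\Pr\nolimits_\pi\left[b(A)\le\tfrac12-c\,n^{-1/4}\right]\ge c\,n^{-1/4}.$$

In part (a), the agent entertains a theory that is pessimistic about $A$ and also makes about $k/2$ correct predictions on unrelated matters. Its prior weight is so low that she rarely adopts it, whatever the truth. Occasionally, however, its other predictions fit unusually well. This raises its log odds by order $\sqrt{k\log n}$. Being wrong about $A$ by $t$ lowers them by only order $nt^2$, which explains the fourth root.

In part (b), the regret bound allows the agent to treat $F$ as almost impossible. A single extra occurrence of $F$ can then overturn her view of everything else. She can be pessimistic at exactly one value of the count of $F$, which has probability $O(n^{-1/4})$ under every distribution. This count serves as the coin in example 1. Three states are enough, so theorem 2 already fails at $k=3$ and $\kappa=10\sqrt n$.

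## 5 Illustrative Example

**Model.** An employee can work at cost $1/2$ or shirk at no cost. A project succeeds if she works and the state lies in $A$. Success is worth 2 to the employer, who offers a bonus $w\in[0,2]$ for it. The distribution $\pi$ is uniform, $k$ is a multiple of 4, and $|A|=k/2$. Only membership in $A$ affects payoffs. The rest of the state consists of covariates recorded in the data.

**Existing Solutions.** If $\pi$ is common knowledge, the employer offers a bonus just above 1 and earns almost $1/2$.

Under strategic regularization, a bonus of $1+x$ makes shirking a mistake of size $x/2$. Here $\overline{\mathcal{RC}}_n\asymp n^{-1/2}$, so the employee may shirk with probability of order $\min\{1,1/(x\sqrt n)\}$. The best premium and the resulting loss are both of order $n^{-1/4}$.

**Bayesian Agents.** Define the *loss* against a class of belief rules as $1/2$ minus the best profit that the employer can guarantee against that class. Ties are broken toward shirking.

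**Proposition 2.** *Let $n\ge C$. The loss against all compliant rules is of order $n^{-1/4}$. The loss against compliant Bayesian rules is of order*

$$\begin{cases}\dfrac{\sqrt{\log n}+(k\log n)^{1/4}}{\sqrt n}&\text{if }k\le c\sqrt n,\\[2mm] n^{-1/4}&\text{if }k\ge10\sqrt n.\end{cases}$$

*Proof.* Both classes contain the symmetric Dirichlet prior with parameters summing to one, since it has $\mathrm{TV}(b,\hat\pi)\le1/n$. This agent never works if $w<1/2$. By symmetry, she works with probability at most $1/2$ if $w<1$. So bonuses below 1 lose at least $1/8$.

Let $w=1+x$ with $x\in[0,1]$. The employee shirks if and only if $b(A)\le1/2-x/(2+2x)$. If this has probability $P$, the loss is $(x+(1-x)P)/2$, which lies between $\max\{x,P\}/2$ and $(x+P)/2$.

For the upper bounds, (1) gives $P\le C/(x\sqrt n)$ for every compliant rule, so take $x=n^{-1/4}$. For Bayesians with $k\le c\sqrt n$, take $x$ to be a large multiple of the first displayed rate. Theorem 2, with $\kappa=k$ and $L=\log n$, gives $P\le C/n$.

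For the lower bounds, suppose some rule in the class has $\Pr[b(A)\le1/2-y]\ge y$. Then $\max\{x,P\}\ge y$ for every $x$. Example 1 with $j\notin A$ supplies $y\asymp n^{-1/4}$ for the class of all compliant rules. Theorem 3(a) supplies the first Bayesian rate, which is $o(n^{-1/3})$. Theorem 3(b) supplies the second, with $|F|=\lfloor k/(10\sqrt n)\rfloor$. □

With a fixed number of states, the premium falls from $n^{-1/4}$ to $\sqrt{(\log n)/n}$, and the employer needs to know nothing about the prior beyond compliance. Irrelevant covariates erode this gain slowly at first, and then abruptly.

## 6 Related Literature

**Design for Learning Agents.** The framework, the regret bound and the benchmark are due to Camara (2021). Camara et al. (2020) study regret-bounded agents in repeated interactions. Lin and Chen (2024) show that a principal's loss is of the order of the square root of the agent's regret. They show that this is tight, and trace it to occasional large mistakes. My results say when that lower bound survives Bayesian rationality, and what replaces it otherwise.

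The search for a foundation is in the spirit of Chung and Ely (2007). Liang (2020) restricts beliefs through a given class of learning rules. Here the restriction is derived from performance.

**Concentration of Posteriors.** Diaconis and Freedman (1990), Fudenberg et al. (2017) and Fudenberg et al. (2023) prove sample-by-sample bounds on posteriors. They start from positivity or regularity conditions on the prior, and their constants depend on it. Theorems 1 and 2 impose no such conditions and have universal constants. Fudenberg et al. (2017) also give a prior that fails to learn probabilities below about $n^{-1/2}$ in relative terms, which is the scale in theorem 3(b).

For a normal mean, Brown (1971) shows that a generalized Bayes estimator with bounded risk stays within a bounded distance of the observation. Theorem 1 is a multinomial counterpart, and the idea of converting average accuracy into pointwise accuracy is his. The multinomial case requires a further step, lemma 1, because beliefs are finite differences of $\Lambda$ and not its gradient. I know of no precedent for the tail bound in theorem 2 or the jump in proposition 2.

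**Fourth Roots.** The scale $k^{1/4}/\sqrt n$ is familiar from testing uniformity (Paninski 2008), and theorem 3(a) exploits the same chi-square fluctuations. Feldman et al. (2026) find this scale in a lower bound for estimating the probability of an event chosen from the data. Here the event is fixed and easy to estimate, and the dependence on $k$ comes entirely from the agent's prior.

Among the tools, lemma 1 uses an exchangeable pair in the manner of Stein (1986). The prior in theorem 3(b) resembles the lexicographic beliefs of Blume et al. (1991).

## 7 Conclusion

A regret bound says much more about a Bayesian than about an arbitrary agent. If no state is rare, it pins down her beliefs on every sample without rare states and makes large mistakes exponentially unlikely. Once an event has probability of order $n^{-1/2}$, a Bayesian can reproduce the worst-case rate of strategic regularization.

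One question remains open. The upper bounds require compliance only at the actual sample size, so they also cover a prior that complies at every sample size. But the priors that attain the fourth root and the jump are tuned to $n$. I do not know whether requiring compliance at all sample sizes improves the dependence on $k$.

## A Omitted Proofs

### A.1 Proof of Proposition 1

(a) For the upper tail, I may assume $\pi(f)+t\le1$. Let the agent choose between zero and a bet that pays $f(s)-\pi(f)-t$. The bet's payoff is at most one in absolute value, so $\overline{\mathcal{RC}}_n\le1/(2\sqrt n)$. She takes the bet whenever $b(f)>\pi(f)+t$, and doing so costs her $t$. Hence $t\Pr[b(f)>\pi(f)+t]\le2/\sqrt n$. Repeat for $1-f$.

(b) Let $r^*$ be optimal under $\pi$. Since $R$ is optimal under $b$,

$$\pi(u_{r^*}-u_R)\le(\pi-\hat\pi)(u_{r^*}-u_R)+(\hat\pi-b)(u_{r^*}-u_R).$$

The first term has mean at most $\mathrm E\max_r(\hat\pi-\pi)(u_r)\le2\overline{\mathcal{RC}}_n$, by symmetrization (Bartlett and Mendelson 2002).

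The second is at most $2D\cdot\mathrm{TV}(b,\hat\pi)$, where $D=\max_{r,r',s}|u(r,s)-u(r',s)|$. Evaluate the Rademacher complexity at the point mass on a state that attains $D$. Khintchine's inequality $\mathrm E|\sum_i\sigma_i|\ge\sqrt{n/2}$ (Haagerup 1981) gives $\overline{\mathcal{RC}}_n\ge D/(2\sqrt{2n})$. So the second term has mean at most $(4\sqrt2/3)\overline{\mathcal{RC}}_n\le2\overline{\mathcal{RC}}_n$. □

### A.2 Proof of Lemma 1

Let $N$ be a sample of size $n$ from $q$.

*Step 1: a bound in norm.* For any $y\in\mathbb R^k$ and a vector $\sigma$ of uniform signs, the Paley–Zygmund inequality gives $|\langle y,\sigma\rangle|\ge\|y\|_2/2$ with probability at least $3/16$. Apply (1) to $f=(1+\sigma)/2$ and average over $\sigma$. This gives $\Pr[\|b-q\|_2>t]\le C/(t\sqrt n)$, and hence

$$\Pr\big[\|b/q-1\|_q>t\big]\le C\rho/t.$$

Set $x=\epsilon^{1/3}$ and define

$$T(y)=\mathrm{sign}(y)\min\{|y|,x\}^2,\qquad\lambda_{ji}(N)=\log\frac{b_j(N)/q_j}{b_i(N)/q_i},\qquad V^2=\sum_{j,i}q_jq_i\,|T(\lambda_{ji}(N))|.$$

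Since $\min\{|\log y|,1\}\le2|y-1|$, we have $V\le4\|b/q-1\|_q$. Also $V\le x$. Integrating the tail gives

$$\Pr[V>t]\le C\rho/t,\qquad\mathrm E[V^{3/2}]\le C\rho x^{1/2},\qquad\mathrm E[V^3]\le C\rho x^2.\tag{6}$$

*Step 2: an exchangeable pair.* Realize $N$ as $Y+e_J$, where $Y$ is a sample of size $n-1$ and $J\sim q$ is independent of it. Draw an independent $I\sim q$, and set $N'=Y+e_I$ and $M=N+e_I$. Then

$$\begin{aligned}\lambda_{JI}(N)&=\Lambda(M+e_J-e_I)-\Lambda(M)-\log(q_J/q_I),\\ \lambda_{JI}(N')&=\Lambda(M)-\Lambda(M-e_J+e_I)-\log(q_J/q_I).\end{aligned}$$

By Cauchy–Schwarz, the first is at least the second. Therefore

$$D:=T(\lambda_{JI}(N))-T(\lambda_{JI}(N'))\ge0.$$

If $Y$ is positive, convexity also shows that $\zeta=\nabla\Lambda(M)-\log q$ satisfies $\lambda_{JI}(N')\le\zeta_J-\zeta_I\le\lambda_{JI}(N)$. In that case,

$$|T(\zeta_J-\zeta_I)|\le|T(\lambda_{JI}(N))|+D.\tag{7}$$

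*Step 3: $\mathrm E[D]\le C\rho^2$.* Exchanging $I$ and $J$ shows that $\mathrm E[D]=2\mathrm E[T(\lambda_{JI}(N))]$. Given $N$, the indices $J\sim N/n$ and $I\sim q$ are independent. Let $w_j=N_j/(nq_j)-1$ and $W=\sum_jq_jw_j^4$. Antisymmetry of $T(\lambda_{ji})$ and Hölder's inequality give

$$\mathrm E[D]=2\,\mathrm E\sum_{j,i}q_jq_i\,w_j\,T(\lambda_{ji}(N))\le2x^{1/2}\,\mathrm E\big[W^{1/4}V^{3/2}\big].$$

Since $nq_j\ge1$, the binomial moments satisfy $\mathrm E[w_j^4]\le C(nq_j)^{-2}$ and $\mathrm E[w_j^8]\le C(nq_j)^{-4}$. In particular, $\mathrm E[W]\le C\rho^4$.

Functions of distinct multinomial counts have nonpositive covariance if both are increasing or both are decreasing (Joag-Dev and Proschan 1983). Splitting each $w_j$ into its positive and negative parts gives

$$\mathrm{Var}[W]\le C\sum_jq_j^2(nq_j)^{-4}\le C\rho^6/n.$$

Now $W^{1/4}\le\rho+W/\rho^3\le C\rho+|W-\mathrm EW|/\rho^3$. By (6) and Cauchy–Schwarz,

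$$\mathrm E[D]\le C\rho^2x+Cn^{-1/2}\rho^{1/2}x^{3/2}=C\rho^2\big(x+\kappa^{-1/4}\big)\le C\rho^2.$$

*Step 4: choosing $M$.* Note that $\mathrm E(\|N/n-q\|_q^*)^2=(k-1)/n\le\rho^2$. Also, $\sum_jq_j|T(\lambda_{jI}(N))|$ has mean $V^2$ given $N$. By Markov's inequality, (6) and step 3, some realization of $(N,I)$ satisfies

$$\|N/n-q\|_q^*\le C\rho,\qquad\sum_jq_j|T(\lambda_{jI}(N))|\le C\rho^2,\qquad\mathrm E[D\mid N,I]\le C\rho^2.$$

Fix it, and let $M=N+e_I$. Then $\|M/m-q\|_q^*\le C\rho$. By (2), $q/2\le N/n\le3q/2$, so every count is at least 2 and (7) applies. Averaging (7) over $J\sim N/n$ gives

$$\sum_jq_j\min\{|\zeta_j-\zeta_I|,x\}^2\le C\rho^2.$$

A single truncated term would contribute at least $x^2/\kappa=\epsilon^{-4/3}\rho^2$, which is impossible for small $\epsilon$. Hence $\mathrm{sd}_q(\zeta)\le\|\zeta-\zeta_I\|_q\le C\rho$. □

### A.3 Proof of Lemma 2

Let $\zeta=\nabla\Lambda(mq)-\log q$. Choose $h$ summing to zero with $\|h\|_q^*=1$ and $\langle h,\zeta\rangle=\mathrm{sd}_q(\zeta)$.

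There is a universal $C_1$ such that, whenever $q/2\le q'\le3q/2$, the vector $M$ that lemma 1 provides for $q'$ satisfies $\|M/m-q'\|_q^*\le C_1\rho$. Take $q'=q+2C_1\rho h$, which qualifies when $\epsilon$ is small. By lemma 1 and (2), $\mathrm{sd}_q(\nabla\Lambda(M)-\log q)\le C\rho$.

Let $\delta=M/m-q$, so that $\|\delta-2C_1\rho h\|_q^*\le C_1\rho$. Monotonicity of $\nabla\Lambda$ gives the middle inequality in

$$C_1\rho\,\mathrm{sd}_q(\zeta)\le\langle\delta,\zeta\rangle\le\langle\delta,\nabla\Lambda(M)-\log q\rangle\le3C_1\rho\cdot C\rho.\qquad\square$$

### A.4 Proof of Lemma 3

Both $\theta$ and $\hat\pi$ sum to one, so $\min_j\xi_j\le0\le\max_j\xi_j$. Hence $\|\xi\|_\infty\le\max_j\xi_j-\min_j\xi_j\le2\epsilon U$.

Let $M=N+e_1$, and let $h$ sum to zero with $\|h\|^*_{\hat\pi}\le1$. The segment from $M/m$ to $M/m+\rho h$ stays within $O(\rho)$ of $\hat\pi$. Integrating lemma 2 along it and using (2),

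$$\log\mathrm E_M\big[e^{m\rho\langle h,\xi\rangle}\big]=\Lambda(M+m\rho h)-\Lambda(M)-m\rho\langle h,\log\hat\pi\rangle\le Cm\rho^2.$$

The set of such $h$ has a $1/2$-net with at most $5^k$ points, and $\rho U$ is at most twice the maximum of $\langle h,\xi\rangle$ over the net. Since $m\rho^2\ge k\ge2$,

$$\mathrm E_M\big[e^{m\rho^2U/2}\big]\le5^ke^{Cm\rho^2}\le e^{Cm\rho^2}.$$

Jensen's inequality now gives $\mathrm E_M[e^U]\le C$.

The posterior at $N$ has density $e^{-\xi_1}/\mathrm E_M[e^{-\xi_1}]$ with respect to the posterior at $M$. The numerator is at most $e^{2\epsilon U}$, and the denominator is at least $e^{-2\epsilon\mathrm E_M[U]}\ge c$. For $\epsilon\le1/4$, this gives $\mathrm E_N[e^{U/2}]\le C$. □

### A.5 Proof of Lemma 4

Fix $v\le\tau$, so that $\|\pi^v-\pi\|_\pi^*\le1/(4\sqrt\kappa)$.

*Regularity.* Take a $1/2$-net of $\{y:\|y\|_\pi\le1\}$ with at most $5^k$ points. An irregular sample has $(\hat\pi-\pi^v)(y)>1/(8\sqrt\kappa)$ for some $y$ in the net. Each such $y$ has $\pi^v(y^2)\le2$ and $\|y\|_\infty\le\sqrt\kappa$. By Bernstein's inequality,

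$$\Pr[N\text{ is irregular}]\le5^ke^{-n/(C\kappa)}\le e^{-\sqrt n}.\tag{8}$$

*Increments.* For regular $N$, let $\Delta_j=\psi(N+e_j)-\psi(N)$. Since $(y+1)\log(y+1)-y\log y=\log y+1+O(1/y)$,

$$\Delta_j=\log(b_j/\hat\pi_j)+O(\rho^2).\tag{9}$$

By (2) and (3), $\|\Delta\|_\pi\le C\rho$, and so $\|\Delta\|_\infty\le C\epsilon\le1$. Together with (4), this shows that the values $\psi(N+e_j)$, for regular $N$, lie in an interval of length $Cn$.

Let $\Phi$ be $\psi$ clipped to that interval. Define $\mu(v)=\mathrm E[\Phi(M)]$, where $M$ counts $m$ draws $S_1,\dots,S_m$ from $\pi^v$.

*Concentration.* Let $N^{(i)}$ count all draws except the $i$th. The $i$th increment of the Doob martingale of $\Phi(M)$ is $\phi_i(S_i)-\pi^v(\phi_i)$, where

$$\phi_i(j)=\mathrm E\big[\Phi(N^{(i)}+e_j)\mid S_1,\dots,S_{i-1}\big].$$

By Jensen's inequality, its conditional variance satisfies

$$V_i\le C\rho^2+Cn^2\Pr\big[N^{(i)}\text{ is irregular}\mid S_1,\dots,S_{i-1}\big].$$

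The increment itself is at most $\sqrt{2\kappa V_i}$ in absolute value.

Stop the martingale just before the first $i$ at which this conditional probability exceeds $n^{-3}$. By (8), Markov's inequality and a union bound, stopping occurs with probability at most $mn^3e^{-\sqrt n}\le Ce^{-L}$. The stopped martingale has increments at most $C\epsilon$ and total conditional variance at most $C\kappa$.

Freedman's (1975) inequality says that a martingale with increments bounded by $B$ and total conditional variance at most $\Sigma$ deviates from its mean by more than $\sqrt{2\Sigma L}+BL$ with probability at most $2e^{-L}$. Here $\epsilon L\le\sqrt{\kappa L}$. So $|\Phi(M)-\mu(v)|\le C\sqrt{\kappa L}$, except with probability $Ce^{-L}$. The claim about $\psi$ follows because $|\Phi(M)-\psi(N^{(m)})|\le1$ when $N^{(m)}$ is regular.

*Drift.* Differentiating the product measure gives $\mu'(v)=m\,\mathrm E\sum_jh_j\Phi(N+e_j)$, where $N$ is a sample of size $n$ from $\pi^v$. Since $h$ sums to zero, irregular samples contribute $O(ne^{-\sqrt n})$ to the expectation.

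Let $y=h/\pi^v$, so that $\|y\|_\infty\le2$. On regular samples, (3) and (9) give

$$\sum_jh_j\Delta_j=(b-\hat\pi)(y)+\sum_jy_j(\pi^v_j-\hat\pi_j)\Big(\frac{b_j}{\hat\pi_j}-1\Big)+O(\rho^2)=(b-\hat\pi)(y)+O(n^{-1/2}).$$

The variable $X=|(b-\hat\pi)(y)|$ is at most $C\rho$ on regular samples. By (1), and Markov's inequality for $|(\hat\pi-\pi^v)(y)|$, it satisfies $\Pr[X>t]\le C/(t\sqrt n)$. Integrating up to $C\rho$ bounds its expectation over regular samples by $Cn^{-1/2}\log\kappa$. Hence $|\mu'(v)|\le C\sqrt n\log\kappa$. □

### A.6 Proof of Theorem 3(a)

Let $\ell=\sqrt{\log n}$, and let $C_0$ be a large constant chosen below.

If $k\le C_0\log n$, use the symmetric Dirichlet prior with parameters summing to one. It has $\mathrm{TV}(b,\hat\pi)\le1/n$, so it is compliant. By the Berry–Esseen theorem, $\hat\pi(A)\le1/2-\ell/(4\sqrt n)$ with probability at least $n^{-1/3}$. This settles that case, so suppose that $k>C_0\log n$.

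*The prior.* Split both $A$ and its complement into pairs, giving $d=k/2$ pairs in all. Describe $\theta$ in three stages:

1. the probability $\theta(A)$;
2. the distribution of the pair, given $A$ and given its complement;
3. for each pair, the bias of a coin that selects one of its two states.

Under $G_0$, all these parameters are independent and uniform. Under $G_1$, stage 2 is the same, but $\theta(A)=1/2-t$ and every coin is fair. Define $t$ by

$$20nt^2=0.02\,\ell\sqrt{d/2},$$

so that $t\asymp(k\log n)^{1/4}/\sqrt n$. The prior is a mixture of $G_0$ and $G_1$.

Let $n_i$ be the count of pair $i$ and $H_i$ the count of its first state. Write $\mathrm{Bin}(\cdot\,;n,p)$ for the binomial mass function. The Bayes factor of $G_1$ against $G_0$ is $\prod_{i=0}^dB_i$, where

$$B_0=(n+1)\,\mathrm{Bin}(N(A);n,\tfrac12-t),\qquad B_i=(n_i+1)\,\mathrm{Bin}(H_i;n_i,\tfrac12).$$

Let $\varphi$ be the standard normal density. Set $\gamma=\log(2\varphi(1))$, $\nu=n/d+1$, and

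$$Z=\sqrt{2/d}\,\sum_{i=1}^d\big(\log B_i-\tfrac12\log\nu-\gamma\big).$$

Choose the prior odds on $G_1$ so that its posterior log odds are

$$\log B_0+\sqrt{d/2}\,(Z-0.76\,\ell).\tag{10}$$

These prior odds are less than one. Take $C_0$ large enough that $0.01\,\ell\sqrt{d/2}\ge2\log(n+1)$.

*One coin.* If coin $i$ is fair, then for all $n_i\ge0$ and $|\lambda|\le1/2$,

$$\log\mathrm E[B_i^\lambda\mid n_i]=\lambda\big(\tfrac12\log(n_i+1)+\gamma\big)+\tfrac12\big(\lambda-\log(1+\lambda)\big)+O\Big(\frac{|\lambda|}{\sqrt{n_i+1}}\Big).\tag{11}$$

To see this, note that the derivative of the left side is the mean of $\log B_i$ under weights proportional to $\mathrm{Bin}(H_i;n_i,\frac12)^{1+\lambda}$. Bounded $n_i$ can be absorbed into the error term. For large $n_i$, let $z=(2H_i-n_i)/\sqrt{n_i}$. Stirling's formula gives

$$\mathrm{Bin}(H_i;n_i,\tfrac12)=2n_i^{-1/2}\varphi(z)\,e^{O((1+z^4)/n_i)}\qquad\text{for }|z|\le n_i^{1/4}.$$

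The other values are negligible, since the mass function is at most $e^{-z^2/2}$ and $|\log B_i|\le Cn_i$. Comparing sums of mesh $2/\sqrt{n_i}$ with Gaussian integrals, the derivative is

$$\tfrac12\log(n_i+1)+\gamma+\tfrac12-\frac1{2(1+\lambda)}+O\big((n_i+1)^{-1/2}\big).$$

Integrating from zero proves (11).

*Upper tail under every distribution.* Fix any true distribution and condition on $(n_i)$. The $H_i$ are then independent binomials. Each $B_i$ decreases in $|H_i-n_i/2|$. The likelihood ratio of this statistic under a biased coin, relative to a fair one, is increasing. So for $\lambda\ge0$, the fair coin maximizes $\mathrm E[B_i^\lambda\mid n_i]$.

For $y\ge1$, we have $\frac12\log y+C/\sqrt y\le\log(\sqrt y+e^C)$, and the right side is concave. Sum (11) over $i$, apply Jensen's inequality, and use $d/\sqrt\nu\le\sqrt d$. With $\lambda=a\sqrt{2/d}$, this gives

$$\log\mathrm E[e^{aZ}]\le a^2/2+Ca\qquad\text{for }0\le a\le\sqrt{d/8}.$$

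Take $a=0.75\,\ell$. Under every distribution,

$$\Pr[Z\ge0.75\,\ell]\le n^{-0.27}.\tag{12}$$

*Compliance.* Let $b^0$ and $b^1$ be the posterior means under $G_0$ and $G_1$. Under either component, the three stages remain independent after updating. The total variation distance from $\hat\pi$ is at most the sum of the stagewise distances, weighted by $\hat\pi$. A uniform prior on $l$ categories contributes at most $l/n$ to this sum. Hence

$$\mathrm{TV}(b^0,\hat\pi)\le\frac{Ck}n,\qquad\mathrm{TV}(b^1,\hat\pi)\le\big|\hat\pi(A)-\tfrac12+t\big|+\frac{Ck}n+\frac1n\sum_i|H_i-n_i/2|.$$

Suppose that the posterior weight on $G_1$ exceeds $1/n$. Since $B_0\le n+1$, (10) implies $Z\ge0.75\,\ell$. Since the prior odds are less than one, $\prod_{i=0}^dB_i\ge1/n$ as well. Hoeffding's bound on each binomial mass then gives

$$2n\big(\hat\pi(A)-\tfrac12+t\big)^2+\sum_{i:\,n_i>0}\frac{2(H_i-n_i/2)^2}{n_i}\le(d+2)\log(n+1).$$

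By Cauchy–Schwarz, $\mathrm{TV}(b^1,\hat\pi)\le C\ell\sqrt{k/n}$ on this event. Using (12), under every distribution,

$$\mathrm E[\mathrm{TV}(b,\hat\pi)]\le\frac{Ck}n+\frac1n+Cn^{-0.27}\,\ell\sqrt{k/n}\le\frac1{3\sqrt n},$$

because $k\le c\sqrt n$ and $n$ is large. By proposition 1(b), the rule is compliant.

*Lower tail under $\pi$.* Call the pair counts *typical* if

$$\sum_i(n_i-n/d)^2\le10n\qquad\text{and}\qquad|N(A)-n/2|\le2\sqrt n.$$

Under the uniform distribution, this has probability at least $0.8$. For typical counts, $|n_i+1-\nu|\le\nu/2$ and $\sum_i\log(n_i+1)=d\log\nu+O(1)$. So (11) gives

$$\log\mathrm E\big[e^{aZ}\mid(n_i)\big]=a^2/2+O\big(|a|+|a|^3/\sqrt d\big)\qquad\text{for }|a|\le\sqrt{d/8}.$$

Consider any sequence of instances with typical counts, $n\to\infty$ and $d/\log n\to\infty$. Along it, $\ell^{-2}\log\mathrm E[e^{y\ell Z}\mid(n_i)]\to y^2/2$ for every real $y$. By the Gärtner–Ellis theorem (Dembo and Zeitouni 1998, theorem 2.3.6), this convergence implies that $\ell^{-2}\log\Pr[Z>x\ell\mid(n_i)]\to-x^2/2$ for every $x>0$.

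Take $x=0.8$. The sequence was arbitrary, so for large enough $C_0$ and $n$, all typical counts satisfy

$$\Pr[Z>0.8\,\ell\mid(n_i)]\ge n^{-0.33}.$$

Typical counts also have $|\hat\pi(A)-1/2|\le t$. The bound $(n+1)\mathrm{Bin}(y;n,p)\ge e^{-n\mathrm{KL}(y/n\|p)}$ then gives $\log B_0\ge-20nt^2$. So when $Z>0.8\,\ell$, the log odds (10) are at least $0.02\,\ell\sqrt{d/2}\ge4\log n$, and

$$b(A)\le\tfrac12-t+n^{-4}\le\tfrac12-t/2.$$

This happens with probability at least $0.8\,n^{-0.33}\ge n^{-1/3}$. Finally, $(k\log n)^{1/4}\ge\ell$ in the present case, so $t$ has the required order. □

### A.7 Proof of Theorem 3(b)

Fix a state $j_0\notin A\cup F$, and set $a=n^{3/4}/100$. Let $t=\lfloor(n+1)\pi(F)\rfloor$. This is a mode of $N(F)$ under $\pi$, and $\sqrt n/21\le t\le\sqrt n/9$.

Let $\omega$ be the uniform distribution on $F$. For small $\eta>0$, the prior mixes three components with weights proportional to $1$, $\eta^{t-1/2}$ and $\eta^{2t}$.

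1. $\theta=\eta^2\omega+(1-\eta^2)\theta'$, where $\theta'$ is symmetric Dirichlet on $\mathcal S\setminus F$ with parameters summing to one.
2. $\theta=\eta\,\omega+(1-\eta)\theta'$, where $\theta'$ is as before, except that the parameter of $j_0$ is increased by $a$.
3. $\theta$ is symmetric Dirichlet on $\mathcal S$ with parameters summing to one.

Fix a sample and let $y=N(F)$. As $\eta\to0$, the unnormalized posterior weights are asymptotic to positive multiples of $\eta^{2y}$, $\eta^{y+t-1/2}$ and $\eta^{2t}$. The posterior therefore concentrates on the first component if $y<t$, on the second if $y=t$, and on the third if $y>t$.

There are finitely many samples, so $b$ converges uniformly to a limit $b^*$. From the formula for the Dirichlet mean,

$$\mathrm{TV}(b^*,\hat\pi)\le\frac{t+2}{n}+\frac{2a}{n}\,\mathbf 1\{y=t\}.$$

Under any distribution, Stirling's formula gives $\Pr[y=t]\le t^{-1/2}\le5n^{-1/4}$. Hence

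$$\mathrm E[\mathrm{TV}(b^*,\hat\pi)]\le\frac1{9\sqrt n}+\frac2n+\frac1{10\sqrt n}\le\frac1{4\sqrt n}.$$

By proposition 1(b), $b$ is compliant for small enough $\eta$.

Under $\pi$, the count $y$ has variance at most $\sqrt n$. By Chebyshev's inequality, its mode $t$ has probability at least $cn^{-1/4}$. Also, $N(A)\le n/2+n^{2/3}$ except with probability $e^{-2n^{1/3}}$. When both events occur,

$$b^*(A)\le\frac{N(A)+1}{n-t+a}\le\frac12-\frac{n^{-1/4}}{400}.$$

For small enough $\eta$, the belief $b$ satisfies the same bound with $800$ in place of $400$. □
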